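# Who Gets Paid? Dividing Transaction Fees Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Hearsay, the consensus-free monetary system of Georghiades, Streit and Garg, pays every agent the same fee for every transaction, whether or not the agent did any work. We ask whether the absence of consensus forces this, and what it costs to pay only the participants. In *fee division*, each participant outputs only its own nonnegative share, and the shares must sum to between $1-\delta$ and $1$. The remainder is burned.

We show that a deterministic asynchronous protocol that tolerates one crash and burns nothing must fix every share in advance. With $R$ rounds of quorums of $N-t$ out of $N$ agents, the least possible burn is $\Theta((\lceil N/t\rceil-1)^{-R})$ for fixed $N$ and $1\le t<N/2$.

Our main result concerns the wait-free iterated snapshot model. For every $N\ge2$ and $0<\delta\le 1/3$, the optimal number of rounds lies between $\log_3(1/\delta)$ and $\lceil\log_3(1/\delta)\rceil+\log^*N+12$. Approximate agreement achieves base 3 only for two agents and needs $\log_2(1/\delta)$ rounds for three or more. Thus, for small $\delta$, three or more agents can divide a fee strictly faster than they can agree on how it was divided. Our protocols assume that agents either follow the protocol or crash.

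## 1 Introduction

Transferring money does not require consensus [16], and reliable broadcast is enough to build a monetary system [5, 7]. The agents who run such a system still have to be paid. A system with consensus can agree on a list of agents who contributed to a transaction and reward them. A system without consensus has no such list.

Hearsay [14] avoids the difficulty by crediting a fixed fee $\epsilon$ to all $N$ agents for each transaction. An agent that stays silent therefore earns as much from a completed transaction as one that works. Moreover, a crashed agent collects $\epsilon$ per transaction and never spends it. Since the money supply is fixed and debt is forbidden, one crash limits the system to finitely many further transactions.

It is natural to ask whether the fee can instead go to the agents who take part. One could run approximate agreement on the vector of shares and round down. However, Hearsay's bookkeeping suggests that this does more than is needed. A fee credit enters a balance only when its owner cites it in a later transaction. We may therefore ask each agent to determine only *its own* share, provided that the shares never add up to more than the fee. We call this problem *fee division*, and we call the unpaid part of the fee the *burn*.

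We contribute the following.

- **Fixed shares are forced when nothing is burned.** This holds for every deterministic asynchronous protocol that tolerates one crash. If burning is allowed, then in quorum rounds with $1\le t<N/2$ crashes the optimal burn decays exponentially with base exactly $\lceil N/t\rceil-1$.
- **The Purse protocol.** This deterministic wait-free protocol has burn at most $\delta$ after $\lceil\log_3(1/\delta)\rceil+\log^*N+12$ snapshot rounds. For $\delta\le1/3$, every protocol needs at least $\log_3(1/\delta)$ rounds.
- **A separation and a dichotomy.** In the wait-free model with $N\ge3$, agents who must also know each other's shares to within $\delta$ need $\log_2(1/\delta)-O(1)$ rounds. If the amount to be divided is any monotone function of the set of participants, then either that function is additive or its optimal burn is $\Theta(3^{-R})$.

Section 2 reviews related work and Section 3 gives the model. Section 4 treats message passing, the setting of Hearsay. Section 5 presents the Purse protocol, our main contribution. Section 6 draws the consequences for free riding, and Section 7 discusses what remains open.

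## 2 Related Work

Hearsay is not alone in paying everyone. ABC [21] makes all validators eligible for each fee, explicitly because it has no consensus with which to select a subset. Amoussou-Guenou et al. [3] show that fair rewards in committee-based blockchains require synchrony, because a slow correct agent may otherwise go unpaid. We allow slow agents to lose their pay, so our obstruction is different, and it disappears when consensus is available. Giving up budget balance is a classical way to create incentives in teams [18], and budget breaking has recently been studied for threshold tasks [20]. In our setting the need to burn comes from asynchrony alone.

The closest studied task is approximate agreement [8]. Fekete [9] gives a tight convergence rate for asynchronous rounds with crashes. Our upper bound in Section 4 is a direct application of his averaging rule. Our lower bound there is a chain argument of the kind used for approximate agreement, except that consecutive executions may differ at only one agent.

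In the wait-free iterated model, Hoest and Shavit [17] prove that agreement to within $\delta$ takes $\lceil\log_3(1/\delta)\rceil$ rounds for two agents and $\lceil\log_2(1/\delta)\rceil$ rounds for three or more. The same rates hold in non-split dynamic networks [13], and the base-2 bound persists even with test-and-set objects [11]. Hence no protocol that first agrees on the shares, for example by multidimensional approximate agreement [12], can match our rate.

Fee division is also a fractional version of test-and-set. Randomized test-and-set has been built from tournaments [1] and from faster elimination procedures [2, 15]. We are not aware of earlier work on the fractional task or on its optimal error rate.

The Purse protocol borrows three ingredients: the two-agent rule with rate $1/3$ (see [13, 17]), Aspnes's elimination by random priorities [4], and the selection of a smallest snapshot, familiar from safe agreement [6]. The new ingredient is a recursion that passes money between overlapping sets of agents, none of whom need know the amount at the time. Its weights form a low-degree approximation of the OR function, in the spirit of approximate inclusion-exclusion [19].

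## 3 Model

There are $N\ge2$ agents, named by $[N]=\{1,\dots,N\}$. They divide the fee of one transaction, normalized to 1. An $R$-round *execution* consists of a nonempty set $P$ of *participants* and, for each $i\in P$ and each round $r\in\{1,\dots,R\}$, a *view* $V_i^r$ with $i\in V_i^r\subseteq P$. The view lists the agents from whom $i$ hears in that round. Agents communicate everything they know, so their states are

$$s_i^0=i,\qquad s_i^r=\big(i,\,(s_j^{r-1})_{j\in V_i^r}\big).$$

We consider two standard restrictions on views.

- In the **quorum model**, $1\le t<N/2$ and every view has size at least $N-t$. This describes message passing in which agents wait for $N-t$ messages per round.
- In the **wait-free model**, $P$ is arbitrary and the views of each round are totally ordered by inclusion. This is the iterated snapshot model of read/write memory. Our lower bounds use only immediate snapshot executions, so our results also hold for iterated immediate snapshots.

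**Definition 3.1 (Fee division).** An $R$-round protocol assigns a share $x(s)\ge0$ to each final state $s$. The *total* of an execution is $X=\sum_{i\in P}x(s_i^R)$. The protocol has *burn at most $\delta$* if $1-\delta\le X\le1$ in every execution.

Nonparticipants receive nothing. An agent that crashes midway looks to the others like a participant that has view $P$ from then on and is not heard again. Its share is counted as paid, and the survivors never overspend. Like the protocols of Hearsay, ours make no use of bounds on message delay.

**Remark 3.2 (Randomness does not help).** Suppose shares may depend on a common random seed that is independent of the execution, and that $1-\delta\le\mathbb E X\le1$ in every execution. Replacing $x(s)$ by its mean over the seed gives a deterministic protocol with burn at most $\delta$. So our bounds for $R$-round protocols also apply to expected burn against an oblivious scheduler.

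## 4 Fee Division with Quorums

### 4.1 Exact Division

We first allow arbitrary protocols, with no round structure or time bound, in the asynchronous message-passing model of Fischer, Lynch and Paterson [10]. A run is *admissible* if at most one agent crashes and all messages to the other agents arrive. Their theorem says that no deterministic protocol with binary decisions has all three of these properties:

1. No run contains different decisions.
2. Each of the two decisions occurs in some run.
3. Some agent decides in every admissible run.

**Theorem 4.1.** *Consider a deterministic protocol started from a fixed configuration. Suppose that in every admissible run each agent that does not crash irrevocably outputs a share, and that the shares sum to exactly 1 whenever all $N$ agents output. Then there is a vector $a$ such that agent $i$ never outputs anything but $a_i$.*

*Proof.* Let $a$ be the vector of shares in some admissible run without crashes. Extend the protocol so that each agent announces its share when it outputs. An agent that knows $N-1$ shares computes the last one by subtraction. It decides 0 if the resulting vector is $a$, and 1 otherwise. Agents continue to run the original protocol throughout.

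Every finite run extends to an admissible run without crashes, in which all agents output. Every vector computed in the finite run equals the share vector of that extension, so property 1 holds. Property 3 holds because at least $N-1$ agents announce their shares. Decision 0 occurs in some run. If some agent $i$ could output a share other than $a_i$, then decision 1 would occur in an extension of that run, contradicting [10]. ∎

Under these assumptions, Hearsay could have used unequal shares, but not shares that depend on who did the work.

### 4.2 Division with a Burn

**Theorem 4.2.** *Let $k=\lceil N/t\rceil-1$. For $R\ge2$, the least burn $\delta$ of an $R$-round protocol in the quorum model satisfies*

$$\frac{1}{5Nk^{R}}\le\delta\le\frac{2N}{k^{R-2}}.$$

Note that $k\ge2$, and that $k=3$ when $N=3t+1$. We prove the theorem through two lemmas.

**Lemma 4.3.** *In the quorum model, suppose an $R$-round protocol has burn at most $\delta$. Then an agent's shares in any two executions with $P=[N]$ differ by at most $3k^R\delta$.*

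*Proof.* Partition the agents into $k+1$ groups of size at most $t$. A round-$r$ *configuration* is the tuple of round-$r$ states in an execution with $P=[N]$. A *step* of agent $i$ passes between two configurations that agree at every other agent. A *block* is a sequence of steps by agents of one group.

We claim that any two round-$r$ configurations are joined by a sequence of at most $m_r$ blocks in which each agent takes at most $c_r$ steps, where

$$m_0=c_0=0,\qquad m_{r+1}=km_r+k+1,\qquad c_{r+1}=c_r+m_r+1.$$

There is only one round-0 configuration, so the claim holds for $r=0$. The inductive step uses two operations.

*Sweeping.* The views of different agents can be chosen independently. Two successors of the same configuration are therefore joined by changing the views one agent at a time, group by group, in any order of the groups. This uses $k+1$ blocks and one step per agent.

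*Lifting.* For a configuration $\sigma$ and a group $G$, let $\sigma/G$ be the successor in which each agent $i$ has view $([N]\setminus G)\cup\{i\}$. If $\sigma$ and $\sigma'$ agree outside one agent of $G$, so do $\sigma/G$ and $\sigma'/G$. Thus a block of $G$ lifts to a block of $G$ in the next round, with the same number of steps per agent.

Now take two round-$(r+1)$ configurations, and join their predecessors by $m\le m_r$ blocks. If $m=0$, one sweep suffices. Otherwise we may assume that consecutive blocks belong to different groups. Lift every block, and use $m+1$ sweeps to connect the lifted blocks to each other and to the two given configurations.

Order each sweep to begin with the group of the preceding lifted block, if any, and to end with the group of the following one, if any. Each lifted block then merges with both of its neighbors. The number of blocks is at most

$$m+(m+1)(k+1)-2m=km+k+1,$$

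and each agent takes $m+1$ additional steps. This proves the claim.

Solving the recurrence gives $m_r=(k+1)(k^r-1)/(k-1)$. Hence $m_r+1\le3k^r$ and $c_R\le3k^R$. Along a sequence of final configurations, the share of $i$ changes only in steps of $i$. In such a step all other shares are fixed, so the share of $i$ changes exactly as much as the total does, which is at most $\delta$. ∎

**Lemma 4.4.** *In the quorum model, for $R\ge2$ there is an $R$-round protocol with burn at most $2Nk^{2-R}$. It pays at least $1/(2N)$ to every agent that belongs to all first-round views.*

The proof is in Appendix A.

*Proof of Theorem 4.2.* The upper bound is Lemma 4.4. For the lower bound, consider the execution in which every view is $[N]$. Some agent $i$ receives at least $(1-\delta)/N$.

Now let $i$ keep the view $[N]$, and give all other agents the view $[N]\setminus\{i\}$ in every round. Their states are those of an execution in which $i$ does not participate. They therefore receive at least $1-\delta$ together, and $i$ receives at most $\delta$. Lemma 4.3 gives $(1-\delta)/N-\delta\le3k^R\delta$, so

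$$1\le(1+N+3Nk^R)\,\delta\le5Nk^R\delta.\qquad∎$$

## 5 The Purse Protocol

In the quorum model, agreeing on the shares already achieves the optimal rate. We now show that in the wait-free model it does not.

### 5.1 Protocol Description

Fix the number of rounds $R$. A *purse held by $S$ after round $r$* is a nonnegative amount determined by the round-$r$ states of the members of $S$ taken together. No single member need know the amount. Agent $i$ will receive a fraction $u_i(S,r)$ of it.

A participant $i\in S$ is *$S$-full* in round $l$ if $S\subseteq V_i^l$. If $S\subseteq P$, then in every round some agent is $S$-full, namely a member of $S$ with the largest view. If $S\not\subseteq P$, no agent is.

A purse held by one agent is paid to that agent. A purse held by two agents is divided by the two-agent rule. For a larger $S$, fix in advance a partition into groups $T_1,T_2,T_3$ whose sizes differ by at most one. Put $S_a=S\setminus T_a$ for $a=1,2,3$, and put $S_0=S$.

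Call a group *informed* if it contains an agent that is $S$-full in round $r+1$. For $a=1,2,3$, the set $S_a$ receives a fraction

$$w_a=\begin{cases}0&\text{if neither of its two groups is informed,}\\ 3/8&\text{if exactly one is,}\\ 1/4&\text{if both are.}\end{cases}$$

The set $S$ retains $w_0=1-w_1-w_2-w_3$. When $S\subseteq P$, there are three cases up to symmetry.

| Informed groups | $w_1$ | $w_2$ | $w_3$ | $w_0$ |
|---|---|---|---|---|
| $T_1$ | $0$ | $3/8$ | $3/8$ | $1/4$ |
| $T_1,T_2$ | $3/8$ | $3/8$ | $1/4$ | $0$ |
| $T_1,T_2,T_3$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |

Each $w_a$ is determined by the round-$(r+1)$ states of $S_a$, so the four parts are again purses. At most a quarter of the money stays with $S$. Since $1/4<1/3$, large purses empty faster than pairs divide theirs, and so the pairs determine the overall rate.

**Algorithm 1.** The fraction $u_i(S,r)$ for a participant $i$.

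```
if i ∉ S: return 0
if |S| = 1: return 1
if |S| = 2:
    e ← 1;  y ← 0
    for l = r+1, ..., R:
        f ← number of S-full agents in round l
        if i is S-full in round l:  y ← y + 2e/3
        e ← e·(1 − 2f/3)
    return y / (1 + 3^(r−R))
if r = R: return 0
return the sum of w_a · u_i(S_a, r+1) over a = 0, 1, 2, 3
```

Algorithm 1 is written in terms of the whole execution. Lemma 5.2 shows that its value depends only on the final state of $i$.

It remains to put the fee into a purse held by few agents. Let $L=\log^*N$ be the least number of applications of $\log_2$ that brings $N$ to at most 1. The common seed consists of $L$ independent uniformly random rankings of $[N]$. For $R\ge L+1$, the protocol has three phases.

1. **Eliminate.** Let $A_0=P$. For $r=1,\dots,L$, an agent $i\in A_{r-1}$ belongs to $A_r$ if it is the highest member of $A_{r-1}\cap V_i^r$ in the $r$-th ranking.
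2. **Open the purse.** Let $S^*$ be the smallest of the nested sets $A_L\cap V_i^{L+1}$ with $i\in A_L$.
3. **Divide.** Agent $i$ takes $u_i(S^*,L+1)$.

The deterministic Purse protocol outputs the mean of this share over the seed, as in Remark 3.2.

### 5.2 Protocol Properties

**Theorem 5.1.** *For all $N\ge2$ and $R\ge0$, the least burn $\delta$ of an $R$-round protocol in the wait-free model satisfies*

$$\frac{2}{3^R+3}\le\delta\le3^{\log^*N+12-R}.$$

*Consequently, for $0<\delta\le1/3$, the least number of rounds that achieves burn at most $\delta$ is between $\log_3(1/\delta)$ and $\lceil\log_3(1/\delta)\rceil+\log^*N+12$.*

We prove the theorem through four lemmas. The first three analyze the protocol, and the fourth gives the lower bound. Say that $i$ *covers* $(S,r)$ if its final state contains, at some depth of nesting, the round-$r$ state of every member of $S$.

**Lemma 5.2 (Locality).** *The number $u_i(S,r)$ is a function of the final state of $i$, and it is zero unless $i$ covers $(S,r)$. Consequently, if $w$ is determined by the round-$r$ states of $S$ whenever $S\subseteq P$, then $w\,u_i(S,r)$ is also a function of the final state of $i$.*

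*Proof.* The consequence follows from the first sentence: either $u_i(S,r)=0$, or $i$ holds all the states needed to compute $w$. The first sentence is immediate when $i\notin S$ or $|S|=1$.

Let $|S|=2$. If $i$ is $S$-full in round $l$, it holds both round-$(l-1)$ states. These contain both round-$r$ states and determine the value of $e$ at the start of iteration $l$. So $i$ knows every increment of $y$, and $y=0$ unless $i$ covers $(S,r)$.

For $|S|\ge3$ we use downward induction on $r$, the case $r=R$ being trivial. By the induction hypothesis and its consequence, each term $w_a\,u_i(S_a,r+1)$ is a function of the final state of $i$.

Suppose one of these terms is nonzero, so that $i$ covers $(S_a,r+1)$. If $a=0$, then $i$ covers $(S,r)$, because every state contains its owner's previous state. If $a\ge1$, then $w_a\ne0$ implies that some member of $S_a$ is $S$-full in round $r+1$. That member's round-$(r+1)$ state contains all round-$r$ states of $S$, so again $i$ covers $(S,r)$. ∎

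**Lemma 5.3 (Accuracy).** *If $S\subseteq P$ is nonempty, then every $u_i(S,r)$ is nonnegative and*

$$1-18|S|^6\,3^{r-R}\le\sum_{i\in P}u_i(S,r)\le1.$$

*Proof.* Let $d(S,r)=1-\sum_iu_i(S,r)$. Define $C(1)=C(2)=2$ and $C(n)=18(n-2)^6$ for $n\ge3$. Along with nonnegativity, we prove the stronger bound

$$0\le d(S,r)\le C(|S|)\,3^{r-R}.$$

The case $|S|=1$ is trivial.

Let $|S|=2$. Write $e_r=1$, and let $e_l$ be the value of $e$ after iteration $l$. In each round $f\in\{1,2\}$, so $e_l=e_{l-1}/3$ when $f=1$ and $e_l=-e_{l-1}/3$ when $f=2$.

If $i$ is never $S$-full after round $r$, its fraction is zero. Otherwise let $l$ be the first such round. All earlier iterations have $f=1$, so $e_{l-1}>0$ and the first increment of $y$ is positive. The later increments have total absolute value at most $1/3+1/9+\dots=1/2$ times the first. Hence $y\ge0$.

In round $l$ the increments of the two agents sum to $e_{l-1}-e_l$. Their final values of $y$ therefore sum to $1-e_R$. Put $\eta=3^{r-R}=|e_R|$. The two fractions sum to $(1-e_R)/(1+\eta)$, which lies in $[1-2\eta,1]$.

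Now let $n=|S|\ge3$, and use downward induction on $r$. For $r=R$ we have $d(S,R)=1\le C(n)$. For $r<R$ and $a\ge1$,

$$0\le|S_a|-2\le n-\lfloor n/3\rfloor-2\le\tfrac23(n-2).$$

It follows that $C(|S_a|)\le C(n)/9$. If $|S_a|=2$ this holds because $C(n)\ge18$, and otherwise it holds because $(2/3)^6<1/9$.

By the table, the four weights are nonnegative, sum to 1, and satisfy $w_0\le1/4$. So the fractions are nonnegative, and

$$0\le d(S,r)=\sum_{a=0}^3w_a\,d(S_a,r+1)\le\Big(\frac14+\frac34\cdot\frac19\Big)C(n)\,3^{r+1-R}=C(n)\,3^{r-R}.\qquad∎$$

**Lemma 5.4 (Opening).** *Given the seed, the round-$(L+1)$ states of a nonempty set $S\subseteq P$ determine whether $S^*=S$. In every execution, $S^*$ is nonempty and $\mathbb E\,2^{|S^*|}\le4$.*

*Proof.* The highest-ranked member of $A_{r-1}$ belongs to $A_r$, so $A_L$ is nonempty. Let $i^*\in A_L$ be an agent with $A_L\cap V_{i^*}^{L+1}=S^*$. Then $i^*\in S^*$.

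By induction on $r$, the seed and $s_i^r$ determine whether $i\in A_r$. Hence the round-$(L+1)$ states of $S$ determine whether the following holds: $S\subseteq A_L$, and the smallest of the sets $A_L\cap V_j^{L+1}$ with $j\in S$ is $S$ itself.

This condition holds for $S=S^*$, because $i^*\in S^*$. Conversely, if it holds for $S$, then $S^*\subseteq S$ by minimality. So $i^*\in S$, the smallest set in the condition is $S^*$, and $S=S^*$.

For the expectation we follow the record-counting argument of [4]. Condition on $A_{r-1}$ and list its $m$ members in nondecreasing order of their round-$r$ views, breaking ties by name. Each member sees all earlier ones. The $j$-th can therefore survive only if it outranks the first $j-1$. For a uniformly random ranking these events are independent and have probabilities $1/j$. Thus

$$\mathbb E\big[2^{|A_r|}\mid A_{r-1}\big]\le\prod_{j=1}^m\Big(1+\frac1j\Big)=m+1.$$

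Let $\mu_r=\mathbb E|A_r|$. Jensen's inequality gives $\mu_r\le\log_2(\mu_{r-1}+1)$. Put $\lambda_0=N$ and $\lambda_r=\log_2\lambda_{r-1}$. By the definition of $L$, we have $\lambda_r>2$ for $r\le L-2$, and $\lambda_{L-1}\le2$.

Since $\log_2(\lambda+2)\le\log_2\lambda+1$ for $\lambda\ge2$, induction gives $\mu_r\le\lambda_r+1$ for all $r\le L-1$. Therefore

$$\mathbb E\,2^{|S^*|}\le\mathbb E\,2^{|A_L|}\le\mu_{L-1}+1\le4.\qquad∎$$

We state the lower bound for a more general task. A *budget* is a nonnegative function $v$ on subsets of $[N]$ with $v(\emptyset)=0$. A protocol *pays $v$ with burn at most $\delta$* if $v(P)-\delta\le X\le v(P)$ in every execution. Fee division is the budget that equals 1 on all nonempty sets.

**Lemma 5.5 (Lower bound).** *Suppose an $R$-round wait-free protocol pays $v$ with burn at most $\delta$. For a set $B$ and distinct agents $i,j\notin B$, let*

$$\Delta=v(B\cup\{i,j\})-v(B\cup\{i\})-v(B\cup\{j\})+v(B).$$

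*Then $\delta\ge2|\Delta|/(3^R+3)$.*

*Proof.* Consider the executions with $P=B\cup\{i,j\}$ in which, in every round, the members of $B$ have view $B$, both $i$ and $j$ see all of $B$, and at least one of $i,j$ sees the other. The members of $B$ have the same states in all of these executions. Let $X_B$ be the sum of their shares.

There is a sequence $p_0,\dots,p_M$ of final states, with $M=3^R$, such that:

- the states belong alternately to $i$ and $j$;
- any two consecutive states occur together in one of these executions;
- $p_0$ is the state of $i$ when it never sees $j$, and $p_M$ is the state of $j$ when it never sees $i$.

For $R=0$ take the two initial states. To add a round, replace each consecutive pair $p,q$ by $p^-,q^p,p^q,q^-$, identifying the shared endpoints of neighboring pairs. Here $p^-$ is the successor of $p$ whose owner misses the other agent, and $p^q$ is the successor whose owner sees $q$.

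Let $X_l=X_B+x(p_{l-1})+x(p_l)$, which is the total of an execution on $B\cup\{i,j\}$. Likewise, $X'=X_B+x(p_0)$ is the total of an execution on $B\cup\{i\}$, and $X''=X_B+x(p_M)$ is the total of one on $B\cup\{j\}$. Finally, $X_B$ is the total of an execution on $B$, or is zero if $B$ is empty. Since $M$ is odd,

$$\sum_{l=1}^M(-1)^{l-1}X_l-X'-X''+X_B=0.$$

Replacing every total by its budget turns the left side into $\Delta$. Each replacement increases a total by an amount in $[0,\delta]$, and there are $(M+3)/2$ terms of each sign. Hence $|\Delta|\le\delta(M+3)/2$. ∎

*Proof of Theorem 5.1.* The lower bound is Lemma 5.5 with $B=\emptyset$ and $\Delta=-1$.

The upper bound is trivial for $R\le L$, so let $R\ge L+1$. For a fixed seed, the share of $i$ equals $\sum_S\mathbf 1[S^*=S]\,u_i(S,L+1)$. By Lemmas 5.2 and 5.4, this is a function of the final state of $i$. By Lemma 5.3, the shares are nonnegative and sum to at most 1.

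Over the positive integers, $n^6/2^n$ is largest at $n=9$, where it is less than 1040. Lemmas 5.3 and 5.4 therefore bound the expected burn by

$$18\cdot1040\cdot4\cdot3^{L+1-R}<3^{L+12-R}.$$

Averaging over the seed gives a deterministic protocol with the same bound.

For the last sentence of the theorem, note that when $\delta\le1/3$ the lower bound gives $3^R\ge2/\delta-3\ge1/\delta$. ∎

### 5.3 Implications of Theorem 5.1

The first implication is that base 3 is unattainable if every agent must record the others' shares, as it would in a replicated table of balances. The argument is the standard one for approximate agreement [13, 17].

**Corollary 5.6.** *Let $N\ge3$. Suppose a wait-free $R$-round protocol has burn at most $\delta$, and every participant also outputs an estimate of the share of agent 1 with error at most $\delta$. The share of a nonparticipant is zero. Then $\delta\ge1/(2^{R+1}+3)$. So for fixed $N$ and $\delta\to0$, this requirement multiplies the optimal number of rounds by at least $\log_23-o(1)$.*

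*Proof.* Take $P=\{1,2,3\}$. There is a sequence of $2^R+1$ final states in which consecutive states belong to different agents and occur in a common execution. It starts at the state of agent 1 that has seen only itself, and ends at the corresponding state of agent 2.

For $R=0$ this is clear. To add a round, replace each consecutive pair $p,q$ by three states: the successor of $p$ that sees only itself, the successor of the third agent that sees everyone, and the successor of $q$ that sees only itself.

The first state also occurs with $P=\{1\}$, so its estimate is at least $1-2\delta$. The last also occurs with $P=\{2\}$, so its estimate is at most $\delta$. Consecutive estimates differ by at most $2\delta$. Hence $1-3\delta\le2^{R+1}\delta$. The last sentence follows by comparison with Theorem 5.1. ∎

The second implication is that no other rate occurs among monotone budgets.

**Corollary 5.7.** *Let $v$ be a budget that is nondecreasing under inclusion. If $v(P)=\sum_{i\in P}v(\{i\})$ for all $P$, then $v$ can be paid exactly without communication. Otherwise its least burn in $R$ wait-free rounds is $\Theta(3^{-R})$, with constants depending on $N$ and $v$.*

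*Proof.* In the additive case, agent $i$ takes $v(\{i\})$. If every $\Delta$ in Lemma 5.5 vanishes, then $v(B\cup\{i\})-v(B)$ is the same for all $B$ not containing $i$, so $v$ is additive. This gives the lower bound in the other case.

For the upper bound, let $U_1\subsetneq\dots\subsetneq U_m=P$ be the distinct first-round views, and let $U_0=\emptyset$. Pay agent $i$

$$\sum_{l=1}^m\big(v(U_l)-v(U_{l-1})\big)\,u_i(U_l,1).$$

Every agent whose view is contained in a set $S$ belongs to $S$. The round-1 states of $S$ therefore determine whether $S$ is some $U_l$ and, if it is, determine $U_{l-1}$. By Lemma 5.2, agent $i$ can compute its share. The coefficients are nonnegative and sum to $v(P)$, so Lemma 5.3 bounds the burn by $18N^6\,v([N])\,3^{1-R}$. ∎

## 6 Incentive Analysis

We return to the quorum model and ask how much a division rule can discourage free riding. An agent *free rides* if it listens but sends nothing, and then claims the share of a slow participant whom nobody heard.

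**Assumption 1.** Shares are final and there are no later penalties. An agent's utility is its share, less a cost $c>0$ if it sends its messages.

**Theorem 6.1.** *Consider the quorum model under Assumption 1, and suppose all agents other than $i$ follow an $R$-round protocol.*

1. *If the protocol has burn at most $\delta<c/(3k^R)$, then $i$ is strictly better off free riding than following the protocol, whatever the schedule in either case.*
2. *Under the protocol of Lemma 4.4, if $c<1/(2N)-2Nk^{2-R}$, then $i$ is strictly better off in any execution in which everyone hears it in the first round than in any execution in which it free rides.*

*Proof.* Free riding produces the states of an execution with $P=[N]$ in which no other agent hears $i$. By Lemma 4.3, it lowers the share of $i$ by at most $3k^R\delta<c$. This proves the first statement.

For the second, when $i$ free rides, the other agents have the states of an execution without $i$. They take at least $1-2Nk^{2-R}$, which leaves at most $2Nk^{2-R}$ for $i$. When everyone hears $i$ in the first round, its utility is at least $1/(2N)-c$ by Lemma 4.4. ∎

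Rescaled to a fee of any size, the first statement bounds the deterrent by $3k^R$ times the largest amount of money that may be burned. Raising the fee while keeping that amount fixed does not help. The theorem concerns only the incentive created by the division rule. It does not address retaliation, or the case considered in [14] in which faults make the agent indispensable to a quorum.

## 7 Discussion and Future Work

Hearsay's fixed shares cannot be avoided by a deterministic, crash-tolerant asynchronous protocol that pays out the whole fee. An exponentially small burn removes the obstruction, and we have determined its optimal rate of decay in two standard models.

**The additive term.** We do not know whether the $\log^*N$ in Theorem 5.1 is necessary. By Remark 3.2, a lower bound that grows with $N$ at constant burn would also apply to randomized test-and-set against an oblivious scheduler in the same model.

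**Byzantine and rational agents.** Our lower bounds use only delays and crashes, so they also constrain protocols in these models that tolerate worse behavior. Our protocols, however, trust agents to report their views. In the Purse protocol, an agent could claim to have run alone. A deployment would need certified views, and we do not claim that following either protocol is a Nash equilibrium.

**Other costs.** We have counted only rounds. Our protocols send full states, and the deterministic Purse protocol averages over all seeds. It would be useful to achieve the same rate with short messages and efficient local computation.

## Appendix A: Deferred Proofs

*Proof of Lemma 4.4.* After two rounds, participant $i$ sets $y_{ij}=1$ if its state contains the initial state of $j$, and $y_{ij}=0$ otherwise. For $j\notin P$, all these values are 0.

Every first-round view has size at least $N-t$. By counting, some $j^*\in P$ lies in at least $N-t$ of them. Every second-round view omits at most $t<N-t$ agents, so it contains an agent that heard $j^*$. Thus $y_{ij^*}=1$ for every participant $i$.

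In each later round, the agents apply Fekete's rule [9] separately for each $j$. Agent $i$ takes the current values of the first $N-t$ agents in its view and sorts them as $a_1\le\dots\le a_{N-t}$. It then sets

$$y_{ij}\leftarrow\frac1k\sum_{h=0}^{k-1}a_{1+ht}.$$

The indices are in range because $kt\le N-1$.

Let $b_1\le\dots\le b_{|P|}$ be the current values of all participants for this $j$, and let $d=|P|-(N-t)\le t$. Then $b_l\le a_l\le b_{l+d}$ for every $l$. Any two new values therefore differ by at most

$$\frac1k\sum_{h=0}^{k-1}\big(b_{1+ht+d}-b_{1+ht}\big)\le\frac{b_{|P|}-b_1}{k}.$$

After round $R$, the values for each $j$ lie in $[0,1]$ and are within $\eta=k^{2-R}$ of each other. If they were all equal after round 2, they have not changed.

Let $Y_i=\sum_{j\in[N]}y_{ij}$ and $D=\sum_{j\in P}y_{jj}$. Then $|Y_i-D|\le N\eta$, and $D\ge y_{j^*j^*}=1$. Agent $i$ outputs

$$\frac{y_{ii}}{Y_i+N\eta}.$$

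Every denominator lies in $[D,D+2N\eta]$, and the numerators sum to $D$. The total is therefore at most 1 and at least $D/(D+2N\eta)\ge1-2N\eta$.

Finally, if $i$ belongs to every first-round view, then $y_{ji}=1$ for all participants $j$ throughout. Since $Y_i+N\eta\le2N$, the share of $i$ is at least $1/(2N)$. ∎
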